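# Sparse Dynamics Identify Autoregressive Features: A Sharp Threshold at Density One Half

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a time-evolving graph driven by $d$ unknown features that follow a sparse vector autoregressive (VAR) model, and we ask whether the observations determine the features. With Gaussian noise, every rotation of the features fits the data equally well. We prove that sparsity of the VAR matrix removes this ambiguity. Let the matrix have generic weights, a full diagonal, and a random off-diagonal support of density $p$. If $\log d/d\ll p\le 1/2-\varepsilon$, then with high probability every rotation other than a signed permutation adds at least $\varepsilon pd/2$ nonzero entries. The constant $1/2$ is optimal, and so are the orders $\log d/d$ and $pd$. The features and their network of influences are thus identified without non-Gaussianity, nonlinear dynamics, interventions or changes of regime, even under a nonlinear observation map. We also give an exact criterion for acyclic networks and a $\sqrt T$-consistent estimator.

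## 1 Introduction

Many large evolving systems, such as markets, social networks or gene networks, are described through a moderate number of features that influence each other sparsely. Richard, Gaïffas and Vayatis [16] built a link prediction method on this idea. They assume that a linear feature map $\omega$ is given, and that the features $\omega(A_t)$ of the adjacency matrices follow a VAR model with a sparse matrix and independent noise coordinates. They leave the construction and theoretical validation of $\omega$ open, and use singular vectors in their experiments. However, sparsity and independence depend on the basis of features, and not only on its span. This raises the question of whether the two assumptions already determine $\omega$.

Existing ways of identifying latent features use further information. Second-order source separation requires features that do not interact [2, 17]. Interacting features can be recovered from non-Gaussian innovations [8, 9] or from several environments [14]. The closest work is the mechanism sparsity principle of Lachapelle et al. [12], which selects the representation with the sparsest dynamics. Their theorem assumes "sufficient time-variability": the Jacobians of the transition function must span all matrices supported on the network. A VAR model has a single Jacobian, so this assumption fails. In the stationary linear Gaussian model the rotational ambiguity is usually taken as unavoidable; see for instance [3].

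Two other works are related. Ng et al. [13] identify Gaussian sources when the *mixing* matrix is sparse. There the rotation acts on one side only, whereas our mixing is arbitrary and the rotation acts by conjugation. An and Đoković [1] study the complementary question of which zero patterns can be reached from every matrix by unitary similarity.

We show that the sparsity principle holds with no variability at all, and we find the density at which it fails. To our knowledge, this is the first such result for stationary Gaussian VAR models with feedback and unrestricted mixing.

Section 2 presents the model and the main result. Section 3 gives the deterministic inequalities behind it and treats acyclic networks. Section 4 describes an estimator and discusses limitations. All proofs are in the appendix.

## 2 Identification of graph features with sparse dynamics

**Unknown linear features.** The centered, possibly weighted, adjacency matrices satisfy
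$$A_t=\sum_{j=1}^d z_{t,j}B_j+M_t,\qquad z_{t+1}=Wz_t+N_{t+1}.\tag{1}$$
The matrices $B_j\in\mathbb R^{n\times n}$ are unknown and linearly independent. We vectorize them as the columns of a matrix $B$. The feature map $\omega$ is the pseudo-inverse of $B$, so that $z_t=\omega(A_t-M_t)$.

**Autoregressive dynamics.** The matrix $W$, which is $W_0^\top$ in [16], is invertible with spectral radius less than one, and $(z_t)$ is stationary. The sequences $(N_t)$ and $(M_t)$ are white noises, uncorrelated with each other at all lags. The covariance of $M_t$ is arbitrary. That of $N_t$ is diagonal and nonsingular, and we scale the features to make it the identity. This does not change the support of $W$.

**Notations.** We write $\|W\|_0$ for the number of nonzero entries, and $[K,W]=KW-WK$. A matrix is *skew* if $K^\top=-K$. A *support* is a set $S\subset\{1,\dots,d\}^2$ containing the diagonal, and its off-diagonal elements are *arcs*. The real matrices vanishing off $S$ form the space $\mathbb R^S$. We put
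$$R_j=\{i:(j,i)\in S\},\qquad C_j=\{i:(i,j)\in S\}.$$
A pair $\{i,j\}$ of distinct indices is *empty*, *single* or *double* if it carries zero, one or two arcs. A matrix is *generic on $S$* if it vanishes off $S$ and its entries on $S$ are algebraically independent over $\mathbb Q$. Almost every element of $\mathbb R^S$ is generic. "With high probability" (w.h.p.) refers to $d\to\infty$.

### 2.1 Reduction to a rotation problem

**Proposition 1.**

*(a) The models (1), of any latent dimension, with the same autocovariances as $(B,W)$ have exactly the parameters $(BO,O^\top WO)$, with $O$ orthogonal.*

*(b) Suppose instead that $A_t=\Psi(z_t)$, where $\Psi$ is Borel and injective on $\mathbb R^d$ and the $N_t$ are i.i.d. Gaussian. If another such model $(\Psi',W')$ on $\mathbb R^d$ gives the same law to $(A_0,A_1)$, then $W'=O^\top WO$ and $\Psi'(z)=\Psi(Oz)$ almost everywhere, for some orthogonal $O$.*

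These reductions are of a standard kind; compare (b) with [10] and [12, Theorem 1]. The difficulty is to determine $O$. Signed permutations only relabel the features and change their signs, so they cannot be excluded.

### 2.2 Main result

**Assumption 1.** The support $S$ contains the diagonal, and contains each off-diagonal position independently with probability $p=p(d)$.

**Theorem 1.** *Fix $\varepsilon\in(0,1/2)$. Under Assumption 1, each of the following holds w.h.p.*

*(i) If $pd/\log d\to\infty$ and $p\le1/2-\varepsilon$, then for almost every $W\in\mathbb R^S$ and every orthogonal $O$ that is not a signed permutation,*
$$\|O^\top WO\|_0\ \ge\ \|W\|_0+\varepsilon pd/2 .$$

*(ii) If $p\ge1/2+\varepsilon$, every matrix with support $S$ is orthogonally similar to a strictly sparser matrix.*

*(iii) If $1\le pd\le\frac15\log d$, then for almost every $W\in\mathbb R^S$, some orthogonal $O$ that is not a signed permutation satisfies $\|O^\top WO\|_0\le\|W\|_0$.*

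In the range (i), and in both settings of Proposition 1, **the true features are the unique ones with the sparsest dynamics, up to order and scale.** The support is not known in advance, and competing supports are arbitrary. The network may have cycles, including two-cycles on a positive fraction of all pairs.

The order of the gap is optimal, since a rotation of two coordinates adds only $O(pd)$ entries.

## 3 Sparsity inequalities

The first-order changes of $W$ obtained by rotating the features and varying the weights form the space
$$\mathcal T_W=\{E+[K,W]:\ E\text{ vanishes off }S,\ K\text{ skew}\}.$$

**Definition 1.** For a complex matrix $W$ vanishing off $S$, let
$$\kappa(W)=\dim\{K\text{ skew}:[K,W]\text{ vanishes off }S\}.$$
For $W$ generic on $S$, put $\kappa(S)=\kappa(W)$ and
$$r(S)=\max_{u\in\mathbb C^d,\ \|u\|_0\ge2}\ \dim\{v\in\mathbb C^d:uv^\top\in\mathcal T_W\}.$$

The conditions defining these numbers are constructible over $\mathbb Q$. By quantifier elimination, their values are the same for every generic $W$ over every algebraically closed field of characteristic zero.

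The number $\kappa$ counts infinitesimal rotations that preserve the zeros. The number $r$ will limit how many links a *mixture* of true features can have in an equally sparse representation. Tangent spaces are used in a similar spirit for tensor identifiability [4] and for global rigidity [6].

**Theorem 2.** *Let $S$ be any support, and put $\delta=\min_j|R_j|$, $r=\max(r(S),r(S^\top))$ and $\kappa=\kappa(S)$. For almost every $W\in\mathbb R^S$ and every orthogonal $O$ that is not a signed permutation,*
$$\|O^\top WO\|_0\ge|S|+\delta/2-r-2\kappa .$$

Bounding $r(S)$ is the main task, because the vector $u$ may depend on all the weights. The next result reduces this to small linear systems, each of which sees only a few coordinates of $u$.

Partition $\{1,\dots,d\}$ into blocks of size at most $m$. Take a complex matrix generic on $S$, with diagonal blocks $W_I$, and let $W^*$ be its block-diagonal part. Let $\lambda$ be an indeterminate.

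**Definition 2.** Given a block $I$ and $x\in\mathbb C^I$, an index $j\notin I$ is *bad for $(I,x)$* if there are $c\in\mathbb C(\lambda)$ and a nonzero $y\in\mathbb C(\lambda)^I$ such that
$$(\lambda-W_I^\top)y=0\ \text{ on }I\setminus R_j,\qquad(\lambda-W_I)y=cx\ \text{ on }I\setminus C_j.\tag{2}$$
We denote by $\beta$ the largest number of bad indices, over all $(I,x)$.

**Theorem 3.** *For every support and every such partition, $\kappa(S)\le\kappa(W^*)$ and*
$$r(S)\le\max_{a\ne a'}|R_a\cap R_{a'}|+\kappa(W^*)+6m^2+4m\beta .$$

For random supports, the last three terms can be made negligible.

**Proposition 2.** *In the setting of Theorem 1(i), there is w.h.p. a partition for which $\kappa(W^*)+m^2+m\beta=o(pd)$.*

For networks without feedback we can give an exact criterion in every dimension. Call $i,k$ *twins* if $\{i,k\}$ is not empty, $R_i$ and $R_k$ agree outside $\{i,k\}$, and so do $C_i$ and $C_k$.

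**Theorem 4.** *Suppose the arcs of $S$ form no directed cycle, and let $W\in\mathbb R^S$ be generic. If $O$ is orthogonal and the arcs of $O^\top WO$ also form no directed cycle, then $\|O^\top WO\|_0\ge|S|$. Equality is attained by such an $O$ other than a signed permutation if and only if $S$ has twins.*

This is a counterpart, for Schur forms, of covered edge reversals and sparsest permutations in Bayesian networks [5, 15].

## 4 Estimation and discussion

### 4.1 A penalized estimator of the features and their network

Consider model (1) with $d$ known. Let $\Gamma_k=\mathbb E[\operatorname{vec}(A_{t+k})\operatorname{vec}(A_t)^\top]$, and let $\hat\Gamma_k$ be its empirical version from $T$ snapshots.

1. Let the columns of $\hat P$ be the $d$ leading left singular vectors of $\hat\Gamma_1$, and put $\hat G_k=\hat P^\top\hat\Gamma_k\hat P$.
2. Compute
$$\hat\Phi=\hat G_2\hat G_1^{-1},\qquad\hat\Sigma=\hat\Phi^{-1}\hat G_1-\hat G_1\hat\Phi^\top,\qquad\hat H=\hat\Sigma^{-1/2}\hat\Phi\hat\Sigma^{1/2},\tag{3}$$
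symmetrizing $\hat\Sigma$ before taking its square root.
3. Let $(\hat O,\hat W)$ minimize $\|\hat H-OW'O^\top\|_F^2+T^{-1/2}\|W'\|_0$ over orthogonal $O$ and all $W'$.
4. Return $\hat W$, $\hat B=\hat P\hat\Sigma^{1/2}\hat O$, and the pseudo-inverse $\hat\omega$ of $\hat B$.

**Theorem 5.** *Fix $S$ satisfying the conclusion of Theorem 1(i). For almost every stable $W\in\mathbb R^S$, the following holds whenever $\hat\Gamma_k-\Gamma_k=O_P(T^{-1/2})$ for $k=1,2$. Up to a signed permutation of the features, $\hat W$ has support exactly $S$ with probability tending to one as $T\to\infty$, and $\hat W$, $\hat B$ and $\hat\omega$ have errors $O_P(T^{-1/2})$.*

The condition on $\hat\Gamma_k$ holds, for example, when the two noises are independent i.i.d. sequences with fourth moments.

### 4.2 Discussion

1. *Choice of the feature map.* All rotations give the same best linear forecast of $A_{T+1}$. They disagree on what the features are and on which of them influence which. Theorem 1 shows that the two structural assumptions of [16] settle these questions.

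2. *Phase transition.* A rotation has about $d^2/2$ parameters, and the model has about $(1-p)d^2$ zeros. This count suggests the value $1/2$ for local uniqueness with a known support. The theorem shows that global uniqueness with an unknown support holds up to the same density.

3. *Limitations.* Step 3 is a nonconvex problem, and we give no polynomial-time algorithm for it. The constants in Theorem 5 are not explicit in $d$. We have not determined the behavior at $p=1/2$, or the constant in the lower threshold of order $\log d/d$.

## Appendix A. Proofs of the main results

We repeatedly use *specialization*. Suppose the entries of a matrix are polynomials, over a field $k$, in quantities algebraically independent over $k$. Then substituting other values for these quantities cannot increase the rank. In particular, a matrix with algebraically independent nonzero entries has full column rank if its columns can be matched to distinct rows through nonzero entries.

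### A.1 Proof of Proposition 1

(a) Let $G$ be the covariance of $z_t$, so that $G=WGW^\top+\mathrm{Id}$. For $k\ge1$ we have $\Gamma_k=BW^kGB^\top$. Hence $\Gamma_1$ has rank $d$ and the same range as $B$. Let $P$ be an orthonormal basis of this range, and put $\tilde B=P^\top B$.

The population version of (3) gives $\Phi=\tilde BW\tilde B^{-1}$ and $\Sigma=\tilde B\tilde B^\top$. Thus $O_0=\Sigma^{-1/2}\tilde B$ is orthogonal, and
$$B=P\Sigma^{1/2}O_0,\qquad H=O_0WO_0^\top.\tag{4}$$
Two models with the same autocovariances can therefore differ only in $O_0$. Conversely, replacing $(B,z_t)$ by $(BO,O^\top z_t)$ preserves (1).

(b) The map $h=\Psi'^{-1}\circ\Psi$ is a bimeasurable bijection between sets of full measure. Applied to both coordinates, it carries the law of $(z_0,z_1)$ to that of $(z_0',z_1')$. It therefore preserves the density of the joint law with respect to the product of the marginals. Taking logarithms, for some functions $f_1,f_2$,
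$$y^\top Wx=h(y)^\top W'h(x)+f_1(x)+f_2(y)\quad\text{a.e.}$$
By Fubini's theorem we can fix $x_0,y_0$ such that
$$(y-y_0)^\top W(x-x_0)=(h(y)-h(y_0))^\top W'(h(x)-h(x_0))\quad\text{a.e.}$$
Choose $d$ admissible values of $y$ with the $y-y_0$ linearly independent. Since $W$ is invertible, we get $x-x_0=L(h(x)-h(x_0))$ a.e. for a square matrix $L$, which must be invertible. So $h$ is affine. It is linear because both processes are centered, and orthogonal because both have identity innovation covariance. ∎

### A.2 Proof of Theorem 2

Fix a set of positions $S'$ with
$$g:=|S'|-|S|<\delta/2-r-2\kappa.$$
Consider the set of $W\in\mathbb R^S$ such that $O^\top WO$ has support exactly $S'$ for some orthogonal $O$ that is not a signed permutation. This set is semialgebraic, and it suffices to show that it has measure zero.

Suppose not. By semialgebraic choice and cell decomposition, such an $O=O(W)$ can be chosen continuously differentiable on an open subset of $\mathbb R^S$. Fix a generic $W$ in this subset, and differentiate $W'=O^\top WO$ in a direction $E\in\mathbb R^S$. With the skew matrix $K=\dot OO^\top$, we obtain
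$$O\dot W'O^\top=E-[K,W].$$
The left side belongs to $\mathcal L=O\,\mathbb R^{S'}O^\top$ and the right side to $\mathcal T_W$. This linear function of $E$ vanishes only if $E=[K,W]$, so its kernel has dimension at most $\kappa$. Hence $\mathcal L\cap\mathcal T_W$ has codimension at most $g+\kappa$ in $\mathcal L$. In particular, $g\ge-\kappa$.

Let $o_1,\dots,o_d$ be the columns of $O$, and let $F=\{i:\|o_i\|_0\ge2\}$. This set is not empty. For $i\in F$, the span of $\{o_io_j^\top:(i,j)\in S'\}$ lies in $\mathcal L$ and meets $\mathcal T_W$ in dimension at most $r$. So row $i$ of $S'$ has at most $r+g+\kappa$ elements. By transposition, the same holds for column $i$.

The entries of $W'$ with both indices outside $F$ form, up to signs and order, a submatrix of $W$ that omits $|F|$ rows. At most $|S|-\delta|F|$ of them are nonzero. Consequently
$$g\le|F|\,\big(2(r+g+\kappa)-\delta\big)<-2\kappa,$$
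which contradicts $g\ge-\kappa$. ∎

### A.3 Proof of Theorem 3

The inequality $\kappa(S)\le\kappa(W^*)$ follows by specialization.

To bound $r(S)$, we work over the algebraically closed field of complex Puiseux series in $\tau$. A series of nonnegative order is called *integral*, and a bar denotes its constant term. Multiply the entries of our generic complex matrix that lie outside the diagonal blocks by $\tau$. The resulting matrix $W$ is generic on $S$, and $\bar W=W^*$.

Let $u$ be a vector over this field with $\|u\|_0\ge2$, and put $V=\{v:uv^\top\in\mathcal T_W\}$. Let $u_a$ be a coordinate of smallest order, and $u_{a'}$ one of smallest order among the others. Let $I_a$ and $I_{a'}$ be their blocks, possibly equal, and put
$$\Theta=(R_a\cap R_{a'})\cup I_a\cup I_{a'}.$$
For $j\notin\Theta$, set $b(j)=a$ if $(a,j)\notin S$, and $b(j)=a'$ otherwise. In both cases $(b(j),j)\notin S$. For $j\in\Theta$, set $b(j)=a$.

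*Step 1: passing to constant terms.* Let $\mathcal K$ be the space of skew $K$ such that $[K,W]=uv^\top$ off $S$, for some $v$ vanishing on $\Theta$. This $v$ is determined by $K$ through the entries $(b(j),j)$. Therefore
$$\dim V\le|\Theta|+\dim\mathcal K.$$
Let $\bar{\mathcal K}$ be the complex space of constant terms of integral elements of $\mathcal K$. Take a basis matrix of $\mathcal K$, choose a maximal minor of smallest order, and normalize the corresponding submatrix to the identity. By Cramer's rule the new basis is integral, and its constant terms are independent. Thus $\dim\mathcal K\le\dim\bar{\mathcal K}$.

Put $x^a=\overline{u/u_a}$. Define $x^{a'}$ by $x^{a'}_i=\overline{u_i/u_{a'}}$ for $i\ne a$, and $x_a^{a'}=0$. For $\bar K\in\bar{\mathcal K}$, the matrix $Z=[\bar K,W^*]$ satisfies, at every $(i,j)\notin S$,
$$Z_{ij}=0\ \text{ if }j\in\Theta,\qquad Z_{ij}=x_i^{b(j)}Z_{b(j),j}\ \text{ if }j\notin\Theta.\tag{5}$$
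Here we used that $b(j)=a'$ and $(i,j)\notin S$ imply $i\ne a$.

*Step 2: most blocks vanish.* Let $I\in\{I_a,I_{a'}\}$, let $L$ be a block different from both, and put $Y=\bar K_{I,L}$. Then
$$Z_{L,I}^\top=YW_L^\top-W_I^\top Y,\qquad Z_{I,L}=YW_L-W_IY.$$
By (5), for each $j\in L$, column $j$ of the first matrix vanishes on $I\setminus R_j$. Column $j$ of the second is a multiple of $x^{b(j)}$ on $I\setminus C_j$.

These conditions form a homogeneous linear system in $Y$. Its coefficients are polynomials in the entries of $W_L$ over the field
$$k_I=\mathbb Q\big(W_I,\ x^a|_I,\ x^{a'}|_I\big).$$
This field has transcendence degree at most $2m$ over $\mathbb Q(W_I)$, while the weights of all other blocks are jointly algebraically independent over $\mathbb Q(W_I)$. Each block whose weights become dependent over $k_I$ loses at least one unit of transcendence degree. So there are at most $2m$ such blocks.

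For any other $L$ we may specialize $W_L$ to $\lambda\,\mathrm{Id}$, since $S$ contains the diagonal. The system then splits into the systems (2), one for each column $j\in L$, with $x=x^{b(j)}|_I$. If $L$ contains no bad index for $x^a|_I$ or $x^{a'}|_I$, the specialized system has only the zero solution. So does the original system, and $Y=0$.

*Step 3: counting.* Taking both choices of $I$ into account, at most $4m+4\beta$ blocks $L$ are exceptional. For $j\notin\Theta$ outside these blocks, $Z_{b(j),j}=0$ for every $\bar K\in\bar{\mathcal K}$. Imposing the same equality on the exceptional blocks costs at most $m(4m+4\beta)$ linear conditions. By (5), it makes $Z$ vanish off $S$. Hence
$$\dim\bar{\mathcal K}\le\kappa(W^*)+m(4m+4\beta).$$
Since $|\Theta|\le|R_a\cap R_{a'}|+2m$, the theorem follows. ∎

### A.4 Control of random supports: proof of Proposition 2

Write $\Delta=pd$. We fix in advance a full array of algebraically independent complex weights and restrict it to $S$. All blocks will have sizes between $m/2$ and $m$. By passing to subsequences, we may treat $p\le d^{-3/10}$ and $p>d^{-3/10}$ separately. Both cases use the following lemma.

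**Lemma 1.** *Let $J$ be any skew matrix supported on nonempty pairs inside blocks. Then $\kappa(W^*)$ is at most the dimension of*
$$\{K\text{ skew, supported on double pairs}:\ [K,J]\text{ vanishes on empty pairs}\}.\tag{6}$$

*Proof.* Write $J=E-E^\top$, with $E$ supported on arcs inside blocks. Specialize $W^*$ to $D+tE$, where $D$ is diagonal with distinct entries. The matrix $Z=[K,D+tE]$ satisfies $Z-Z^\top=t[K,J]$.

For $t\ne0$, the two equations $Z_{ij}=Z_{ji}=0$ at an empty pair are therefore equivalent to $Z_{ij}=[K,J]_{ij}=0$. Rewrite them in this form, and keep the one equation at each single pair. At $t=0$ we have $Z_{ij}=(D_j-D_i)K_{ij}$, so the rewritten system defines (6). Its rank at a generic $t$ is at least its rank at $t=0$. ∎

#### The case $p\le d^{-3/10}$

Take $m=\lceil(\Delta/\log d)^{1/8}\rceil$. We generate $S$ in two rounds. First mark each pair independently with probability $p_0=2\log d/d$, and declare marked pairs single. Then make each unmarked pair, independently, single with probability $(2p(1-p)-p_0)/(1-p_0)$, double with probability $p^2/(1-p_0)$, and empty otherwise. Orienting single pairs uniformly gives the law of Assumption 1.

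W.h.p. the marked graph has $O(d\log d)$ edges and is Hamiltonian [11]. Condition on it, and cut a Hamilton cycle into paths. These paths are the blocks.

*Bound on $\beta$.* We claim that an index $j$ joined to a block $I$ by at most one arc is never bad. If $R_j\cap I=\emptyset$, the first equation of (2) gives $y=0$.

Otherwise $R_j\cap I=\{a\}$ and $C_j\cap I=\emptyset$. A nonzero solution can then be scaled to $y=(\lambda-W_I)^{-1}x$, with $x\ne0$. With $J_I=W_I-W_I^\top$, we have
$$(\lambda-W_I^\top)y=x+J_Ix/\lambda+O(\lambda^{-2}).$$
So both $x$ and $J_Ix$ are supported on $\{a\}$. This is impossible, because $a$ has a neighbor on its path.

A bad index must therefore have two arcs to or from $I$. There are $O(m^2)$ ways to choose their endpoints in $I$ and their directions. By Chernoff's bound, w.h.p. every such choice in the whole graph is realized by $O(p^2d+\log d)$ indices $j$. As $m^3=O(d^{21/80})$, we obtain
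$$m^2+m\beta=O\big(m^3(p\Delta+\log d)\big)=o(\Delta).$$

*Bound on $\kappa(W^*)$.* Apply Lemma 1 with $J=\pm1$ on path edges and zero elsewhere. The *window* of $\{a,b\}$ consists of the pairs with one end within path distance two of $a$ and the other within path distance two of $b$.

Set aside the pairs $\{a,b\}$ at path distance at most four, and those whose window contains a marked pair. There are $O(d\log d)$ of them. The expected number of double pairs among them is $O(p^2d\log d)=o(\Delta)$.

For any other double pair $\{a,b\}$, a *test* is a pair obtained by moving one end by one step along its path. If the test $\{a,b'\}$ is empty, the equation $[K,J]_{ab'}=0$ contains $K_{ab}$ with coefficient $\pm1$. Its other unknowns have the form $K_{ab''}$ or $K_{a'b'}$, and lie in the window. Thus the test forces $K_{ab}=0$, unless it is nonempty or one of these other pairs is double. In that case we call it spoiled.

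A single pair spoils at most one test, and a double pair other than $\{a,b\}$ spoils at most two. So if all $k$ tests are spoiled, the window contains at least $k+2$ arcs, an event of probability $O(p^{k+2})$. We have $k\ge3$, except when both $a$ and $b$ are ends of paths, where $k=2$. The expected number of these unknowns not forced to vanish is therefore
$$O\big(d^2p^5+(d/m)^2p^4\big)=\Delta\cdot O\big(d^{-1/5}+d^{-3/40}\log d\big).$$
Markov's inequality gives $\kappa(W^*)=o(\Delta)$ w.h.p.

#### The case $d^{-3/10}<p\le1/2-\varepsilon$

Take $m=\lceil p^{-1}\log^5d\rceil$, $m_0=\lceil p^{-1}\log^2d\rceil$, and a deterministic partition. Then $m^2=O(d^{3/5}\log^{10}d)=o(\Delta)$.

Let $\mathcal E_j$ and $\mathcal D_j$ be the sets of indices forming with $j$ an empty pair and a double pair, respectively. For a fixed set $U\not\ni j$, Hoeffding's inequality gives
$$|\mathcal E_j\cap U|-|\mathcal D_j\cap U|=|U|-|R_j\cap U|-|C_j\cap U|\ge\varepsilon|U|,\tag{7}$$
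except with probability $e^{-\varepsilon^2|U|}$. This excess of empty pairs over double pairs is what fails above density $1/2$.

*Bound on $\kappa(W^*)$.* In each block choose a *cap* of $m_0$ indices. Assign integer heights $h_i$ that are constant on each cap, distinct otherwise, and largest within each block on its cap. The expected number of double pairs inside caps is
$$O\big((d/m)\,m_0^2p^2\big)=O(\Delta/\log d).$$
By Markov's inequality, it suffices to find $J$ for which the only element of (6) vanishing on these pairs is zero.

Let $G$ be skew, with algebraically independent weights on the nonempty pairs inside blocks and zeros elsewhere. Put
$$J_{lj}=t^{\min(h_l,h_j)}G_{lj},\qquad K_{il}=t^{-\max(h_i,h_l)}k_{il}.$$
For an empty pair with $h_i<h_j$, consider the equation
$$\sum_lK_{il}J_{lj}-\sum_lJ_{il}K_{lj}=0.$$
All powers of $t$ in the second sum are negative. Those in the first are nonpositive, and are zero exactly when $h_i\le h_l\le h_j$. Since $k_{il}=0$ when $h_i=h_l$, the system converges as $t\to\infty$ to
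$$\sum_{l\in\mathcal D_i:\ h_i<h_l\le h_j}k_{il}G_{lj}=0\qquad(j\in\mathcal E_i,\ h_j>h_i).\tag{8}$$
If (8) has only the zero solution, the same is true of the original system for large $t$.

The system (8) splits according to $i$. For fixed $i$, its nonzero coefficients are algebraically independent, because $\mathcal D_i$ and $\mathcal E_i$ are disjoint. For $l\in\mathcal D_i$ with $h_l>h_i$, let $U_l$ be the set of indices in the block of $l$ with height at least $h_l$. We need to match these $l$ to distinct indices $j\in\mathcal E_i\cap U_l$ with $\{l,j\}$ nonempty.

Since $|U_l|\ge m_0$, inequality (7) holds w.h.p. for all $i$ and all such $U_l$. Condition on the arcs at $i$, and match greedily in order of decreasing height. When $l$ is treated, fewer than $|\mathcal D_i\cap U_l|$ targets in its block have been used. So at least $\varepsilon m_0$ candidates remain, and their pairs with $l$ have not yet been examined. The step fails with probability at most
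$$e^{-\varepsilon pm_0}\le e^{-\varepsilon\log^2d}.$$
A union bound over $i$ and $l$ gives $\kappa(W^*)=o(\Delta)$ w.h.p.

*Bound on $\beta$.* We prove in four steps that $\beta\le2m$ w.h.p. Split each block $I$ into $q=\lceil8/\varepsilon\rceil$ fixed parts $I_1,\dots,I_q$, each of size at most $\varepsilon|I|/4$. Write $J_I=W_I-W_I^\top$. We expand a nonzero rational vector at infinity as
$$y=\lambda^k(y_0+y_1/\lambda+\cdots),\qquad y_0\ne0.$$

*Step 1: the equations in any one part are redundant.* Call $j\notin I$ *regular* if, for each $s$, the system (2) with $c=0$ and with the equations indexed by $I_s$ deleted has only the zero solution.

For a nonzero solution, the leading coefficients show that $y_0$ is supported on $U=(\mathcal D_j\cap I)\cup I_s$. Subtracting the two equations shows that $J_Iy_0$ vanishes on $U'=(\mathcal E_j\cap I)\setminus I_s$.

The sets $U,U'$ are disjoint, and (7) gives $|U'|-|U|\ge\varepsilon|I|/2$. A greedy matching of $U$ into $U'$ along nonempty pairs then fails with probability at most $me^{-\varepsilon pm/4}$. When it succeeds, $(J_I)_{U',U}$ has full column rank, which contradicts $y_0\ne0$. Hence w.h.p. every $j$ is regular for every block not containing it.

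*Step 2: residuals have large support.* W.h.p., $|R_a\cap I|\ge\log^2d$ for all blocks $I$ and all $a\in I$. Fix $I$, and condition on arcs inside $I$ that have this property. For $x\in\mathbb C^I$ and $y\ne0$, let
$$Q(y)=\operatorname{supp}\big((\lambda-W_I^\top)y\big)\cup\operatorname{supp}\big((\lambda-W_I)y-x\big).$$
We claim that, for large $d$,
$$|Q(y)|>14q\log d.\tag{9}$$

Suppose that $Q=Q(y)$ violates (9). For each $a\in Q$, choose arcs $(a,a')$ and $(a',a'')$ inside $I$, with all $3|Q|$ indices distinct. The degree bound allows this. Specialize $W_I$ to one on these arcs and zero elsewhere. The vectors
$$e_a,\qquad J_Ie_a,\qquad J_IW_I^\top e_a\qquad(a\in Q)\tag{10}$$
become $e_a$, $-e_{a'}$ and $e_a-e_{a''}$. So the vectors (10) are linearly independent for the generic $W_I$.

Off $Q$ we have $\lambda y=W_I^\top y$ and $J_Iy=-x$. The first identity shows that $y_0$ is supported on $Q$, and that $y_1=W_I^\top y_0+f$ with $f$ supported on $Q$. Since $x$ does not depend on $\lambda$, the second shows that at least one of
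$$J_Iy_0,\qquad J_Iy_1=J_IW_I^\top y_0+J_If$$
is supported on $Q$. Either case is a nontrivial linear relation among the vectors (10). This proves (9).

*Step 3: a fixed $x$.* We show that, over the arcs between $j$ and $I$,
$$\mathbb P\big(j\text{ is regular and bad for }(I,x)\big)\le qd^{-4}.\tag{11}$$
On this event, (2) has a nonzero solution $y$ with $c=1$, and $Q(y)\subset R_j\cup C_j$. By (9), some part $I_s$ contains at least $14\log d$ elements of $Q(y)$. By regularity, $y$ is the unique solution of the system with $c=1$ and the equations in $I_s$ deleted.

For a fixed $s$, this truncated system is determined by the arcs between $j$ and $I\setminus I_s$. Reveal these arcs first. If the system has a unique solution $y$, then $Q(y)$ is now fixed. Each index of $I_s$ still belongs to $R_j\cup C_j$ independently, with probability at most $3/4$. Since $(3/4)^{14\log d}\le d^{-4}$, summing over $s$ proves (11).

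*Step 4: all $x$ at once.* We use a sample compression argument. Let $X_j$ be the set of $x\in\mathbb C^I$ for which (2) with $c=1$ has a solution, possibly zero. This is a linear subspace. A regular $j$ is bad for $x$ exactly when $x\in X_j$ and $\operatorname{supp}(x)\not\subset C_j$.

In each subspace of $\mathbb C^I$, fix a vector whose support contains the supports of all its elements. Suppose some $x$ has at least $2|I|+1$ regular bad indices. The intersection of their spaces $X_j$ is already the intersection over a subset $\mathcal J$ of at most $|I|$ of them. Let $x^\circ$ be the chosen vector of this intersection. All these indices are bad for $x^\circ$ as well.

For a fixed $\mathcal J$, the vector $x^\circ$ depends only on the arcs inside $I$ and between $I$ and $\mathcal J$. The arcs between $I$ and the remaining indices are independent of these and of each other. By (11), the probability that such an $x$ exists is at most
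$$(d+1)^{|I|}\,d^{|I|+1}\,(qd^{-4})^{|I|+1}\le d^{-|I|}$$
for large $d$. A union bound over blocks, together with Step 1, gives $\beta\le2m$ w.h.p. Thus $m\beta=o(\Delta)$. ∎

### A.5 Proof of Theorem 1

(i) By Chernoff's bound, w.h.p.
$$\min_j|R_j|\ge(1-o(1))\Delta,\qquad\max_{a\ne a'}|R_a\cap R_{a'}|\le p\Delta+o(\Delta).$$
Theorem 3 and Proposition 2 give $\kappa(S)=o(\Delta)$ and $r(S)\le p\Delta+o(\Delta)$. The same bounds hold for $S^\top$, which has the same law. Theorem 2 then gives a gap of at least $(1/2-p-o(1))\Delta\ge\varepsilon\Delta/2$.

(ii) A real Schur form has at most $d(d+1)/2+d/2$ nonzero entries. This is smaller than $|S|$ w.h.p.

(iii) The nonempty pairs form an Erdős–Rényi graph with edge probability $p'=2p-p^2$. The expected number of isolated edges is $\binom d2p'(1-p')^{2d-4}$, which tends to infinity, and such an edge exists w.h.p. [7]. It gives a $2\times2$ direct summand of $W$. If the pair is double, any rotation of this summand adds no entry. If it is single, use the rotation that puts the summand in triangular form with its eigenvalues exchanged. For generic weights, this rotation is not a signed permutation. ∎

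### A.6 Proof of Theorem 4

Write $W=D+E$, with $D$ its diagonal part, and put $J=E-E^\top$. The eigenvalues of $W$ are the distinct numbers $D_i$. The eigenvector for $D_i$ whose $i$-th coordinate is one is a rational function of the weights, and equals $e_i$ at $E=0$.

If $X=O^\top WO$ has no directed cycle, it is upper triangular in some order. So, up to a signed permutation, $O$ is the Gram–Schmidt orthonormalization of the eigenvectors in some order $\prec$. We index its columns by the eigenvectors they come from. Each entry of $X$ is a positive multiple of a rational function over $\mathbb Q$ of the weights. It therefore vanishes at a generic $W$ only if it vanishes identically, and we may expand around $E=0$.

Write $O=\mathrm{Id}+K+O(\|E\|^2)$, with $K$ skew and linear in $E$. Call a pair $i\prec j$ *reversed* if $(j,i)\in S$. The condition $X_{ji}=0$ for $i\prec j$ gives $K_{ij}=\pm J_{ij}/(D_i-D_j)$ on reversed pairs, and $K_{ij}=0$ elsewhere. Moreover,
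$$X-X^\top=O^\top JO=J+[J,K]+O(\|E\|^3).$$
The first-order term shows that every nonempty pair stays nonempty. The diagonal of $X$ is $D$, so $\|X\|_0\ge|S|$.

Now let $\{i,j\}$ be an empty pair with a common neighbor $k$. The coefficient of $J_{ik}J_{kj}$ in $[J,K]_{ij}$ is
$$\pm\frac{\mathbf 1\{kj\text{ reversed}\}}{D_k-D_j}\pm\frac{\mathbf 1\{ik\text{ reversed}\}}{D_i-D_k}.$$
It is nonzero if either pair is reversed. So if $\|X\|_0=|S|$, the two ends of each reversed pair have the same other neighbors.

If no pair is reversed, $W$ is already triangular for $\prec$, and $O$ is a signed permutation. Otherwise, fix an order in which $W$ is upper triangular, and take a reversed pair whose ends are closest in this order. A common neighbor lying between them would give a closer reversed pair. Every common neighbor therefore precedes both ends or follows both, and the two ends are twins.

Conversely, given twins, rotate their plane so that the triangular $2\times2$ block keeps its shape and has its eigenvalues exchanged. This rotation is not a signed permutation, and the new support is contained in $S$. By the first part, it equals $S$. ∎

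### A.7 Proof of Theorem 5

Take $W$ generic and satisfying the inequality of Theorem 1(i). Since $\Gamma_1$ has rank $d$, its range has a random orthonormal basis $P$ with $\hat P-P=O_P(T^{-1/2})$. The formulas (3) are smooth near their population values, uniformly over the compact set of such bases. With the notation of (4), we get
$$\hat\Sigma-\Sigma=O_P(T^{-1/2}),\qquad O_0^\top\hat HO_0-W=O_P(T^{-1/2}).$$

Put $O_1=O_0^\top\hat O$ and $\rho=\|\hat H-\hat O\hat W\hat O^\top\|_F$. Comparing the objective with its value at $(O_0,W)$ gives
$$\rho^2+T^{-1/2}\|\hat W\|_0\le O_P(T^{-1})+T^{-1/2}|S|.\tag{12}$$
Hence $\rho\to0$ in probability, and $\|\hat W\|_0\le|S|$ with probability tending to one.

By compactness and Theorem 1(i), the pair $(O_1,\hat W)$ approaches the finite set of pairs $(\Pi,\Pi^\top W\Pi)$, with $\Pi$ a signed permutation. Relabel so that the nearest pair has $\Pi=\mathrm{Id}$. With probability tending to one, the support of $\hat W$ then contains $S$, and so equals $S$. Inequality (12) now gives $\rho=O_P(T^{-1/2})$.

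Finally, consider the map $(O,W')\mapsto OW'O^\top$, for $O$ orthogonal and $W'\in\mathbb R^S$. The rank of its differential does not depend on $O$ and is maximal at generic $W'$, so it is constant near $(\mathrm{Id},W)$. This point is isolated in its fiber. By the constant rank theorem the differential is injective, and the map has a Lipschitz local inverse on its image. Thus $O_1-\mathrm{Id}$ and $\hat W-W$ are $O_P(T^{-1/2})$. The bounds for $\hat B$ and $\hat\omega$ follow from (4). ∎
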